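# Complete Graphical Criteria for Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification in a Bayesian network in which a known set of mechanisms may change between a labeled source domain and an unlabeled target domain. When do the data determine the target's Bayes predictor? Sufficient conditions are known for covariate shift, label shift, sparse joint shift, and conditionally independent unstable features. We give necessary and sufficient conditions for every DAG and every set of shifting mechanisms, with any finite number of classes and nonparametric continuous features. For a generic source, the predictor is identified under *every* shift if and only if some mechanism involving the label is stable and the label has no *absorbing child*. A second criterion, based on how the parent sets are nested, decides identification under *generic* shifts. When it fails, no target at all is identified. Both criteria can be checked in polynomial time, and both determine exactly which mechanisms can be recovered. The first also characterizes uniform learnability over compact classes.

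## 1 Introduction

We study the prediction of a label $Y$ from features $X$ in a target domain where only $X$ is observed. Labels are available in a source domain. The two domains share a DAG and some of its conditional distributions, which we call stable. The other conditional distributions may change arbitrarily. One can discard the features affected by the change, but they are often the most informative ones. We ask when unlabeled target data reveal how to use them.

**Example.** Let $Y$ be a diagnosis and let $X_1,X_2$ be laboratory measurements that work the same way in every hospital. One clinician examines the patient, reads $X_1$, and reports a score $X_3$. A second examines the patient, reads $X_2$, and reports $X_4$. The prevalence of the disease and the clinicians' habits differ between hospitals.

For generic laboratory mechanisms, the unlabeled records of a new hospital determine its optimal predictor, however its clinicians behave. If the second clinician also reads $X_3$, this remains true for generic behavior, but some behavior defeats every method. If the second clinician reads $X_1$ as well, it is true for no behavior at all. We prove that every graph falls into one of these three cases.

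**The identification problem.** Zhang et al. (2020) formulate domain adaptation on a general DAG with changing mechanisms. They show that only the mechanisms of $Y$ and its children matter. They place a prior on these mechanisms, so that their method can run without identifiability, and do not determine when identifiability holds. Eastwood et al. (2023) ask when unstable features can be used without target labels, and give a sufficient condition. To our knowledge, no necessary and sufficient graphical condition was known.

**Related work.** Schölkopf et al. (2012) discuss adaptation for the two orientations of a single edge. The classical identifiable cases are covariate shift (Shimodaira, 2000) and label shift (Zhang et al., 2013; Lipton et al., 2018). Sparse joint shift (Chen et al., 2022) lets the density ratio depend on $Y$ and a proper subset of the features. Eastwood et al. (2023) assume that the stable and unstable features are independent given $Y$. None of these hypotheses holds for the full feature vector in our example. Recent work treats latent representations with several sources (Ng et al., 2026) and Gaussian networks (Javidian, 2026).

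Statistical transportability has a complete algorithm (Correa and Bareinboim, 2019), but it asks for identification in all models compatible with a graph. This rules out even label shift, because the features could be independent of the label. Excluding such degenerate sources leads to a different problem.

The target label is a hidden variable, so latent-class identifiability is also relevant. It is classical for three conditionally independent views (Kruskal, 1977; Hall and Zhou, 2003; Allman et al., 2009). For dependent views, there are results on undirected models with a binary hidden variable (Stanghellini and Vantaggi, 2013), small DAGs (Allman et al., 2015), and large DAGs of bounded degree (Gordon et al., 2023). We use two devices from this literature: comparing rank factorizations, and taking cross-ratios over four values of the conditioning variables (Hu and Shum, 2012; Allman et al., 2015).

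Without target data, one can predict from the stable blanket (Pfister et al., 2021). Building on Christiansen et al. (2022), Kühne et al. (2026) give conditions for its worst-case optimality by replacing shifted mechanisms with uninformative ones. We use such replacements in Thm. 5 (ii), and their minimax argument in Prop. 10.

**Contributions.** (i) We characterize the mechanisms that are identified under every shift (§3). (ii) We characterize those identified under generic shifts, which gives the three cases above (§4). (iii) We describe a predictor that remains identified when the Bayes predictor is not, and give a condition under which it is minimax (§4.2). (iv) We show that the first criterion characterizes uniform learnability (§5). Appx. A contains the proofs.

## 2 Adaptation under mechanism shift

**Notation.** Let $Y\in[K]=\{1,\dots,K\}$ with $K\ge2$, let $X\in[0,1]^d$, and let $\mathcal G$ be a known DAG on these variables. The children of $Y$ are $X_1,\dots,X_m$, numbered in a topological order. Index $0$ stands for $Y$, and $F=\{0,\dots,m\}$. For $i\in F$, let $P_i$ be the set of features that are parents of node $i$. The *scopes* are
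$$S_0=P_0,\qquad S_i=P_i\cup\{i\}\quad(1\le i\le m),$$
and we write $B_n=S_0\cup\dots\cup S_n$. If $i<k$, then $k\in S_k\setminus S_i$. Hence
$$S_i\subseteq S_k \text{ and } i\ne k\quad\Longrightarrow\quad i<k\text{ and }S_i\subseteq P_k. \tag{1}$$
For a child $k$, let $\mathrm{An}(k)$ consist of $k$ and its ancestors *in the subgraph induced on the children of $Y$*. Set $\mathrm{An}(0)=\varnothing$.

**The model.** A *mechanism* $\pi_i(y,x)$ is a strictly positive continuous function of $y$ and $x_{S_i}$. It is normalized by $\sum_y\pi_0=1$, or by $\int\pi_i\,dx_i=1$ for $i\geq1$. The joint density is
$$p(y,x)=\nu(x)\prod_{i\in F}\pi_i(y,x).$$
Here $\nu$ is the product of the conditional densities of the remaining features, which are also positive and continuous. These densities do not involve $Y$ and can be read off the unlabeled target distribution. It is therefore irrelevant whether they shift, and we regard $\nu$ as known. A *target* is then a tuple $\pi=(\pi_i)_{i\in F}$.

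**The shift.** A known set $I\subseteq F$ of indices is *stable*: these mechanisms are the same in the source and the target. The other indices are *shifted*. We assume throughout that $I\neq\varnothing$. Otherwise the target's class labels can be permuted freely, and adaptation is impossible.

**Definition 1 (Identification).** Targets $\pi$ and $\pi'$ are *compatible* if $\pi_i=\pi_i'$ for all $i\in I$ and
$$\sum_y\prod_{i\in F}\pi_i(y,x)=\sum_y\prod_{i\in F}\pi'_i(y,x)\quad\text{for all }x. \tag{2}$$
The mechanism $\pi_k$ is *identified* if every target compatible with $\pi$ shares it. The target $\pi$ is identified if all its mechanisms are.

Together with the feature distribution, the posterior $\eta(y\mid x)\propto\prod_i\pi_i(y,x)$ determines the joint distribution. So a target is identified exactly when its posterior is. The posterior is the Bayes predictor for every strictly proper loss.

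**Genericity.** With the supremum norm, the mechanisms of a node form an open subset of a closed affine subspace of a Banach space. A property is *generic* if it holds on a countable intersection of open dense sets.

## 3 Identification under every shift

We first place no restriction on the shifted mechanisms. They may be chosen by an adversary who knows the source.

### 3.1 Nondegenerate sources

Call a real function of $x_S$ *decomposable* if it is a product of functions, each of which omits at least one coordinate in $S$.

**Definition 2 (Nondegeneracy).** A mechanism $\pi_i$ with $S_i\ne\varnothing$ is *degenerate* if, on some nonempty open box in $[0,1]^{S_i}$,
$$\sum_y g_y(x)\,\pi_i(y,x)=0 \tag{3}$$
for decomposable $g_1,\dots,g_K$, at least one of which vanishes nowhere on the box. All other mechanisms are *nondegenerate*.

For $|S_i|=1$, nondegeneracy says that the $K$ functions $\pi_i(y,\cdot)$ are linearly independent on every interval. This is a local form of the usual assumption for label shift. For $K=2$ and smooth $\pi_i$, it suffices that the mixed derivative of $\log(\pi_i(1,x)/\pi_i(2,x))$, taken once in each coordinate of $S_i$, is nonzero on a dense set.

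**Lemma 3.** *Nondegeneracy is generic. It also holds almost surely for any random mechanism whose values on each finite set of points have a joint density (on the product of simplices if $i=0$).*

### 3.2 Absorbing children are the only obstruction

**Definition 4 (Absorbing child).** A shifted child $k$ is *absorbing* if, for every stable $i\in I$, there is a shifted $l\in\mathrm{An}(k)$ with $S_i\subseteq S_l$.

A shifted child that sees the whole scope of a stable mechanism can make that mechanism's evidence about $Y$ redundant. Its own evidence can be made redundant in turn further downstream. If all stable evidence can be passed to the parents of $k$ in this way, nothing remains against which to check $\pi_k$.

**Theorem 5 (Every shift).**

*(i) Suppose that the stable mechanisms are nondegenerate. Then, for every target, $\pi_k$ is identified for each $k\in F$ that is not an absorbing child.*

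*(ii) Suppose that $k$ is an absorbing child. Then, for every choice of stable mechanisms, there are two compatible targets that differ exactly in $\pi_k$.*

*In particular, for nondegenerate stable mechanisms, the Bayes predictor is identified under every shift if and only if there is no absorbing child.*

The criterion requires only reachability and set-inclusion tests. Under covariate shift and label shift, no child of $Y$ shifts, so it holds trivially.

## 4 Identification under generic shifts

The targets built in Thm. 5 (ii) are tailored to the source. We now ask what can be recovered when the shift is not.

### 4.1 The last anchored layer determines what is identified

Fix a feature $v\in B_m$. Setting $x_v=t$ in all mechanisms whose scope contains $v$ gives a tuple $\sigma_v(t)$, the *slice* at $t$. We regard it as a continuous function on the compact space
$$Z_v=\bigsqcup_{i:\,v\in S_i}[K]\times[0,1]^{S_i\setminus\{v\}}.$$
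Let $\Theta_v$ be the convex set of all possible slices. Its elements are the positive continuous tuples $\theta=(\theta_i)$ in which each $\theta_i$ with $i\neq v$ is normalized like $\pi_i$. A *polynomial* on $\Theta_v$ is a map
$$\theta\longmapsto\sum_{n=0}^N\int\theta^{\otimes n}\,d\mu_n,$$
where $\mu_n$ is a finite signed measure on $Z_v^n$.

**Definition 6 (General position).** A target is in *general position* if

1. the functions $\pi_0(1,\cdot),\dots,\pi_0(K,\cdot)$ are distinct, and
2. for each $v\in B_m$, every polynomial that vanishes at all slices $\sigma_v(t)$ vanishes on $\Theta_v$.

**Lemma 7.** *General position is generic in the space of all targets.*

We impose general position on the true target only. The targets compatible with it are unrestricted.

**Definition 8 (Layers).** An index $r\in F$ is a *cut* if $B_r\subseteq S_k$ for all $k\in\{r+1,\dots,m\}$. In particular, $m$ is a cut. Splitting $0,\dots,m$ after each cut gives the *layers*. A layer is *anchored* if it contains

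- a stable index, or
- three indices whose scopes are pairwise non-nested.

Let $r^*$ be the last index of the last anchored layer.

**Theorem 9 (Generic shifts).**

*(i) For a target in general position, $\pi_0,\dots,\pi_{r^*}$ are identified.*

*(ii) For every target, each $\pi_k$ with $k>r^*$ that depends on $y$ is unidentified. If $r^*<m$, no target is identified.*

*In particular, the Bayes predictor is generically identified if and only if the last layer is anchored.*

If $r^*<m$, then $m$ is an absorbing child. Thms. 5 and 9 therefore give the following classification, which can be computed in polynomial time.

| Graph and stable set | Identified targets |
|---|---|
| No absorbing child | All, if the stable mechanisms are nondegenerate |
| An absorbing child, and $r^*=m$ | Generic ones, but every source has an exception |
| $r^*<m$ | None |

### 4.2 Optimality of the adaptive blanket

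Part of the shifted information can be used even when $r^*<m$. Call $B_{r^*}$ the *adaptive blanket*, and define
$$f^*(y\mid x)\propto\prod_{i\le r^*}\pi_i(y,x).$$
Let $R_\pi(f)$ be the risk of a probabilistic predictor $f$ in the target $\pi$, under a nonnegative proper loss.

**Proposition 10.** *Let $\pi$ be in general position.*

*(i) In every compatible target, $f^*$ is the conditional distribution of $Y$ given $X_{B_{r^*}}$, and it has the same risk.*

*(ii) If every layer after $r^*$ is a singleton, then $f^*$ minimizes $\sup_{\pi'}R_{\pi'}(f)$ over all measurable $f$, where $\pi'$ ranges over the targets compatible with $\pi$.*

When $0\in I$, the stable blanket is a union of scopes of stable mechanisms, so it lies in $B_{r^*}$. The target risk of $f^*$ is thus at most that of the stable-blanket predictor.

### 4.3 Examples

**Example 11.** In the example of §1, $Y$ is a parent of all four features, $I=\{1,2\}$, and $S_0=\varnothing$, $S_1=\{1\}$, $S_2=\{2\}$, $S_3=\{1,3\}$.

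- If $S_4=\{2,4\}$, no child is absorbing.
- If $S_4=\{2,3,4\}$, then $4$ is absorbing, since $S_1\subseteq S_3$, $S_2\subseteq S_4$ and $3\in\mathrm{An}(4)$. This happens although no shifted mechanism sees both stable features. The layers are $\{0\}$ and $\{1,2,3,4\}$, so $r^*=m$.
- If $S_4=\{1,2,3,4\}$, the last layer is $\{4\}$ and $r^*=3$. Generically, the minimax predictor uses the shifted feature $X_3$ and ignores $X_4$.

**Example 12.** Let $Y$ have no parents and a stable child $X_1$. Let it also have $n\geq1$ shifted children, each with parents $Y$ and $X_1$. All shifted children are absorbing, and they form the last layer. No target is identified if $n\le2$, whereas generic targets are identified if $n\ge3$.

## 5 Learning from samples

Let $\mathcal K$ be a set of source–target pairs. Call it *uniformly learnable* if some estimator $\hat\eta$, given $n$ labeled source samples and $n$ unlabeled target samples, satisfies
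$$\sup_{\mathcal K}\ \mathbb P\big(\|\hat\eta-\eta\|_\infty>\varepsilon\big)\xrightarrow{n\to\infty}0\qquad\text{for every }\varepsilon>0.$$
Compactness below refers to the supremum norm on all conditional densities.

**Proposition 13.** *If there is no absorbing child, every compact $\mathcal K$ whose stable mechanisms are nondegenerate is uniformly learnable. If there is one, then for every source some two-element $\mathcal K$ with that source is not uniformly learnable.*

## 6 Discussion and future work

Both forms of the identification problem are decided by the parent sets of $Y$ and its children. The answers differ because an adversarial shift can combine several mechanisms to hide stable evidence that none of them could hide alone.

Our results assume a known graph without hidden variables, finitely many classes, and positive continuous densities. They make no claim about discrete features, for which alphabet sizes also matter. Thm. 9 (i) is generic in the topological sense only, and Prop. 13 gives no rate. Quantitative versions of nondegeneracy, hidden confounding, and real-valued responses remain open.

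## A Proofs

For $D\subseteq F$, write $\alpha_D=\prod_{i\in D}\pi_i$, and abbreviate $\alpha_n=\alpha_{\{0,\dots,n\}}$. Primes denote the same quantities for $\pi'$. We often view a function of $(y,x)$ as a vector in $\mathbb R^K$ that depends on $x$. Products and quotients of such vectors are entrywise.

Call $D$ *closed* if $0\in D$ and $\mathrm{An}(i)\subseteq D$ for all $i\in D$. Each set $\{0,\dots,n\}$ is closed.

**Lemma 14.** *Let $\pi,\pi'$ be compatible and let $D$ be closed. Then $\sum_y\alpha_D=\sum_y\alpha_D'$. If $\alpha_D=\alpha'_D$, then $\pi_i=\pi_i'$ for all $i\in D$.*

*Proof.* Integrate (2) over $x_l$ for $l\in F\setminus D$, in decreasing order of $l$. At each step, $\pi_l$ is the only remaining factor that contains $x_l$, and it integrates to one. This gives the first claim.

In the same way, $\alpha_D$ determines $\alpha_{D\cap\{0,\dots,n\}}$ for every $n$. Successive quotients of these are the mechanisms. ∎

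### A.1 Proof of Lem. 3

Let $s=|S_i|\ge1$ and $N>Ks$. In each open box with rational corners, choose a product grid $\Gamma$ with $N$ points per coordinate. Let $V\subseteq\mathbb R^{[K]\times\Gamma}$ be the set of arrays that satisfy a relation (3) on $\Gamma$ with some $g_{y_0}$ nowhere zero. This set is semialgebraic.

On $\Gamma$, the functions $g_y$ are specified by $KsN^{s-1}$ numbers. These numbers and the entries with $y\ne y_0$ determine the remaining entries rationally. Hence
$$\dim V\le KsN^{s-1}+(K-1)N^s<KN^s,$$
and the closure of $V$ is nowhere dense and has measure zero.

For $i=0$, the array lies in a product $\Delta$ of open simplices. The set $V$ is invariant under multiplication by any positive function on $\Gamma$. Thus $\dim(V\cap\Delta)\le\dim V-N^s<\dim\Delta$, and the same conclusion holds within $\Delta$.

Evaluation on $\Gamma$ is a continuous affine map from the normalized continuous functions onto $\mathbb R^{[K]\times\Gamma}$, or onto the affine hull of $\Delta$ if $i=0$. It is therefore open. So the mechanisms that avoid the exceptional closure form an open dense set, which has probability one under the stated assumption. A mechanism that lies in all these countably many sets is nondegenerate. ∎

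### A.2 Proof of Thm. 5

**Part (i).** Let $\pi'$ be compatible with $\pi$.

*Step 1: for every stable $i$, the targets agree on $\{0\}\cup\mathrm{An}(i)$.* This is immediate for $i=0$. For $i\ge1$, the set $D=(\{0\}\cup\mathrm{An}(i))\setminus\{i\}$ is closed. Applying Lem. 14 to $D\cup\{i\}$ gives
$$\sum_y(\alpha_D-\alpha_D')(y,x)\,\pi_i(y,x)=0.$$
The coefficients do not depend on $x_i$. If one were nonzero at some point, fixing the coordinates outside $S_i$ would give a relation (3) on a small box. Hence $\alpha_D=\alpha_D'$, and Lem. 14 proves the claim. Since $I\neq\varnothing$, we obtain $\pi_0=\pi'_0$ in particular.

*Step 2: choosing a stable witness.* We proceed by induction on $k$. Let $k$ be a shifted child that is not absorbing. No member of $\mathrm{An}(k)$ is absorbing, since otherwise $k$ would be. So the targets agree on $\mathrm{An}(k)\setminus\{k\}$.

By Def. 4, there is a stable $i$ such that
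$$S_i\not\subseteq S_l\quad\text{for every shifted }l\in\mathrm{An}(k). \tag{4}$$
If $k\in\mathrm{An}(i)$, Step 1 gives $\pi_k=\pi_k'$. Otherwise, let
$$D=\big(\{0\}\cup\mathrm{An}(i)\cup\mathrm{An}(k)\big)\setminus\{k\}.$$
The targets agree on $D$, and $D\cup\{k\}$ is closed.

Among the indices in $D$ whose scope contains $S_i$, choose $j$ with inclusion-maximal scope. We claim that $j$ is stable. If $j\ne i$, then $j>i$ by (1). So $j\notin\{0\}\cup\mathrm{An}(i)$, and hence $j\in\mathrm{An}(k)$. By (4), $j$ is not shifted.

No other index of $D\cup\{k\}$ has a scope containing $S_j$. For indices in $D$, this follows from maximality, since scopes are distinct. For $k$, it follows from (4). In particular, $S_j\neq\varnothing$.

*Step 3: using nondegeneracy.* Applying Lem. 14 to $D\cup\{k\}$ gives
$$\sum_y\Big[(\pi_k-\pi_k')(y,x)\prod_{l\in D\setminus\{j\}}\pi_l(y,x)\Big]\,\pi_j(y,x)=0.$$
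Suppose that $\pi_k\ne\pi'_k$ at $(y_0,x^*)$, and fix the coordinates outside $S_j$ at their values in $x^*$. Every factor in the bracket omits a coordinate of $S_j$, so the bracket is decomposable. For $y=y_0$, it is nonzero near $x^*$. This contradicts the nondegeneracy of $\pi_j$.

**Part (ii).** Let $A$ be the set of shifted members of $\mathrm{An}(k)$.

*Step 1: routing the evidence.* For $i\in I$, choose $a(i)\in A$ with $S_i\subseteq P_{a(i)}$. This is possible by Def. 4 and (1).

For $l\in A\setminus\{k\}$, let $s$ be the next node on a directed path from $l$ to $k$ through children of $Y$. Set $a(l)=s$ if $s$ is shifted, and $a(l)=a(s)$ if $s$ is stable. In both cases, $a(l)\in A$ and $l\in P_{a(l)}$, so $a(l)>l$.

*Step 2: absorbing the evidence.* Put $e_i=\pi_i$ for $i\in I$. We go through $l\in A$ in increasing order, and for each $l\neq k$ we construct a positive continuous function $e_l(y,x_l)$. When $l$ is reached, the product
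$$E_l=\prod_{i:\,a(i)=l}e_i$$
is already defined, with an empty product equal to one. It is a positive continuous function of $(y,x_{P_l})$.

Choose nonnegative continuous functions $\varphi_1,\dots,\varphi_K$ on $[0,1]$ with disjoint supports and $\int\varphi_y^2=1$. For $l\ne k$, set
$$e_l(y,t)=\varphi_y(t)+\varepsilon_l,\qquad G_{yz}=\int e_l(y,t)\,e_l(z,t)\,dt.$$
As $\varepsilon_l\to0$, the matrix $G$ tends to the identity. By compactness, we can choose $\varepsilon_l>0$ so that $G^{-1}E_l$ is everywhere positive. Define
$$h_l(x)=\sum_z e_l(z,x_l)\,(G^{-1}E_l)(z,x),\qquad \pi_l=\frac{e_l\,h_l}{E_l}.$$
Then $\int e_lh_l\,dx_l=GG^{-1}E_l=E_l$, so $\pi_l$ is a mechanism with scope $S_l$. The function $h_l$ does not depend on $y$.

*Step 3: the two targets.* Make all remaining shifted mechanisms uniform, including $\pi_k\equiv1$. Each $e_i$ occurs in exactly one $E_l$. The product of all mechanisms therefore telescopes to
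$$\alpha_m(y,x)=E_k(y,x)\,H(x),$$
where $H$ does not depend on $y$.

Take a nonzero $c\in\mathbb R^K$ with $\sum_yc_y=0$, and a nonzero continuous $\psi$ with $\int\psi=0$. For small $\varepsilon>0$,
$$\pi_k'(y,x)=1+\varepsilon\,\psi(x_k)\,\frac{c_y}{E_k(y,x)}$$
is a mechanism different from $\pi_k$. Substituting it changes $\sum_y\alpha_m$ by $\varepsilon\psi H\sum_yc_y=0$. ∎

### A.3 Proof of Lem. 7

Condition 1 of Def. 6 is open and dense. For condition 2, fix $v$, integers $N,n\ge1$, and an element $\theta$ of a countable dense subset of $\Theta_v$. Write
$$J(\theta)=(1,\theta,\dots,\theta^{\otimes N})\in\bigoplus_{j\le N}C(Z_v^j).$$
Let $O$ be the set of targets for which $J(\theta)$ is at distance less than $1/n$ from the linear span of $\{J(\sigma_v(t)):t\in[0,1]\}$. This set is open.

To prove density, take any target and a small $\delta>0$. Let $\rho(t)$ equal $0$ on $[0,\delta]$, $2(t-\delta)$ on $[\delta,2\delta]$, and $t$ afterwards. Replace the slices by
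$$\tilde\sigma(t)=\sigma_v(\rho(t))+(\delta-t)_+\big(\theta-\sigma_v(0)\big).$$
These lie in $\Theta_v$ by convexity, and converge uniformly to $\sigma_v$ as $\delta\to0$.

If $v$ is a child of $Y$, the normalization of $\pi_v$ now has an error that tends uniformly to zero. Correct it by adding a multiple of a fixed bump in $x_v$ supported in $[1/2,1]$. The multiplier is continuous in the other arguments, and positivity is preserved for small $\delta$.

For the modified target, the span contains $J((1-s)\sigma_v(0)+s\theta)$ for all $s\in[0,\delta]$. This is a polynomial in $s$, so by interpolation the span contains its value $J(\theta)$ at $s=1$. Thus $O$ is dense.

Polynomials of degree at most $N$ are continuous linear functionals of $J$. Condition 2 therefore holds on the intersection of the countably many sets $O$. ∎

### A.4 Proof of Thm. 9

Part (i) rests on four lemmas. In all of them, $\pi$ is in general position and $\pi'$ is compatible with it.

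For $\theta\in\Theta_v$, let $\alpha_D^\theta$ be $\alpha_D$ with each factor $\pi_i$ that contains $x_v$ replaced by $\theta_i$. General position has the following consequence. Suppose that an identity is polynomial in these factors, has coefficients independent of $x_v$, and holds for all $x_v$. Then it still holds after the replacement.

At finitely many points, the vectors $\theta_i(\cdot,x)$ can be prescribed freely in $(0,\infty)^K$. If $i=0$, they can be prescribed up to scale.

**Lemma 15.** *Let $v\in S_i$ for some $i\in D\subseteq F$, and fix all coordinates except $x_v$. The vectors $\alpha_D^\theta(x)$ span $\mathbb R^K$ as $\theta$ varies, and the vectors $\alpha_D(x)$ span $\mathbb R^K$ as $x_v$ varies.*

*Proof.* For the first claim, vary $\theta_i$ alone. If $c^\top\alpha_D(x)=0$ for all $x_v$, then general position gives $c^\top\alpha_D^\theta(x)=0$ for all $\theta$, so $c=0$. ∎

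**Lemma 16.** *If $k\geq1$ and $B_{k-1}\not\subseteq S_k$, there is a continuous function $T$ of $x_{P_k}$, with values in the invertible $K\times K$ matrices, such that*
$$\alpha'_{k-1}=T\alpha_{k-1},\qquad \pi_k=T^\top\pi_k',\qquad T^\top\mathbf 1=\mathbf 1.$$

*Proof.* Fix $x_{P_k}$. Write $t=x_k$, and write $z$ for the remaining coordinates. By Lem. 14,
$$\alpha_{k-1}(z)^\top\pi_k(t)=\alpha'_{k-1}(z)^\top\pi'_k(t). \tag{5}$$
By Lem. 15, the vectors $\alpha_{k-1}(z)$ span $\mathbb R^K$, and so do the vectors $\pi_k(t)$. Choose $t_1,\dots,t_K$ so that the matrix $\Pi$ with columns $\pi_k(t_j)$ is invertible, and define $\Pi'$ likewise.

Then $\Pi^\top\alpha_{k-1}(z)=\Pi'^\top\alpha'_{k-1}(z)$. The left sides span $\mathbb R^K$, so $\Pi'$ is invertible. Hence $T=(\Pi'^\top)^{-1}\Pi^\top$ satisfies the first identity, and it is the only matrix that does.

Substituting into (5) gives the second identity, and integrating over $t$ gives the third. The same points $t_j$ work for nearby values of $x_{P_k}$, so $T$ is continuous. ∎

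**Lemma 17.** *Suppose that the targets agree on $\{0,\dots,n\}$ and that $n$ is not a cut. Then they agree on $\{0,\dots,k\}$ for some $k>n$.*

*Proof.* Let $k>n$ be the first index with $B_n\not\subseteq S_k$. Choose $v\in B_n\setminus S_k$, and put $L=\{n+1,\dots,k-1\}$, which may be empty. Then $v\in P_l$ for every $l\in L$.

Integrate the first identity of Lem. 16 over $x_L$. Since $\alpha'_n=\alpha_n$, this gives
$$\int(T-\mathrm{Id})\,\alpha_{k-1}\,dx_L=0.$$
The matrix $T$ does not depend on $x_v$, so we may replace $\alpha_{k-1}$ by $\alpha_{k-1}^\theta$.

Fix any point $x^*$. For $l\in L$, take $\theta_l$ to be a density in $x_l$ alone, and let it concentrate at $x_l^*$. By continuity of $T$, the limit is
$$(T(x^*)-\mathrm{Id})\,\alpha_n^\theta(x^*)=0.$$
By Lem. 15, $T(x^*)=\mathrm{Id}$. Thus $\alpha'_{k-1}=\alpha_{k-1}$ and $\pi_k'=\pi_k$, and Lem. 14 completes the proof. ∎

**Lemma 18.** *A layer with three pairwise non-nested scopes contains an index $k$ for which Lem. 16 applies and $T$ is a constant permutation matrix.*

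*Proof.* *Step 1: choosing three scopes.* Let $k$ be the first index of the layer that is the largest member of a pairwise non-nested triple. The set $U=\{l<k:S_l\not\subseteq S_k\}$ lies in the layer and contains a non-nested pair. In particular, Lem. 16 applies to $k$.

Choose a non-nested pair $i<j$ in $U$, maximizing first $j$ and then $i$. Put $L=\{j+1,\dots,k-1\}$. We claim:

(a) For every $h\le j$, the scope $S_h$ is contained in $S_i$, $S_j$ or $S_k$.

(b) For every $l\in L$, we have $S_i\cup S_j\subseteq P_l$.

If (a) failed for $h$, then $(h,j)$ would be a non-nested pair in $U$, so $h<i$. The triple $(h,i,j)$ would contradict the choice of $k$.

For (b), the choice of $k$ implies that $S_l$ contains $S_i$ or $S_j$. Hence $l\in U$. By maximality of $j$, the scope $S_l$ contains both, and (1) gives (b).

*Step 2: a row with two nonzero entries.* Let $\tau(x)$ be row $y'$ of $T(x)$, and define
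$$a(x)=\alpha_j'(y',x)=\int\tau(x)\,\alpha_{k-1}(x)\,dx_L.$$
This is a product of positive functions with scopes $S_0,\dots,S_j$. Suppose, for a contradiction, that $\tau(x^*)$ has two nonzero entries at some $x^*$, say entries $1$ and $2$.

In each of the two cases below, we choose $v\in S_i\setminus S_k$ and derive a polynomial identity among values of $a$ that holds for all $x_v$. By (b), we can substitute $\theta\in\Theta_v$ and concentrate $\theta_L$ at $x^*_L$, as in Lem. 17. At points with $x_L=x_L^*$, this replaces $a(x)$ by
$$\tau(x)\,\alpha_j^\theta(x). \tag{6}$$

*Case 1: there is $v\in(S_i\cap S_j)\setminus S_k$.* Choose $u\in S_i\setminus S_j$ and $w\in S_j\setminus S_i$. Form four points $x^{rs}$, $r,s\in\{0,1\}$, with $x^{00}=x^*$, by giving $x_u$ two values indexed by $r$ and $x_w$ two values indexed by $s$.

By (a), no factor of $a$ contains all of $x_u,x_v,x_w$. Factors that omit $x_u$ or $x_w$ cancel from the cross-ratio. As the common value of $x_v$ varies, we therefore have
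$$a(x^{00})\,a(x^{11})=\rho\;a(x^{01})\,a(x^{10})$$
for a constant $\rho>0$.

Apply (6), and fix all components of $\theta$ other than $\theta_i$ and $\theta_j$. The identity becomes $a_{00}a_{11}=\rho\,a_{01}a_{10}$, where
$$a_{rs}=\sum_y c_y^{rs}\,\xi^r_y\,\zeta^s_y,\qquad \xi^r_y=\theta_i(y,x^{rs}),\qquad \zeta^s_y=\theta_j(y,x^{rs}),$$
and $c_y^{rs}$ is a positive multiple of $\tau_y(x^{rs})$. Here $\xi^r$ does not depend on $s$ because $w\notin S_i$, and $\zeta^s$ does not depend on $r$ because $u\notin S_j$.

The vectors $\xi^0,\xi^1,\zeta^0,\zeta^1$ are arbitrary positive vectors up to scale, and the identity is homogeneous in each. It is therefore an identity of polynomials in their entries. No $a_{rs}$ is the zero polynomial, because $T$ is invertible.

The bilinear form $a_{00}$ has rank at least two, so it is irreducible and must divide $a_{01}$ or $a_{10}$. This is impossible, since $a_{01}$ does not involve $\zeta^0$ and $a_{10}$ does not involve $\xi^0$.

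*Case 2: $S_i\cap S_j\subseteq S_k$.* Choose $v\in S_i\setminus S_k$ and $w\in S_j\setminus S_k$. Then $v\notin S_j$ and $w\notin S_i$. By (a), no $S_h$ with $h\le j$ contains both $v$ and $w$.

Let $x^s$ be $x^*$ with coordinate $w$ set to $s\in[0,1]$. As the common value of $x_v$ varies, $a(x^s)=\rho(s)\,a(x^*)$ for some $\rho(s)$ independent of $x_v$.

Write $\alpha_j^\theta=\beta\,\gamma^\theta$, where $\beta$ collects the factors that contain $x_w$. None of these factors is replaced by $\theta$. Since $\tau$ and $\gamma^\theta$ do not depend on $x_w$, (6) gives
$$\sum_y\tau_y(x^*)\,\gamma^\theta(y,x^*)\,\big[\beta(y,x^s)-\rho(s)\beta(y,x^*)\big]=0.$$
The product $\gamma^\theta$ contains $\theta_i$, so its values span $\mathbb R^K$. The bracket must therefore vanish for $y=1,2$. Thus $\beta(1,x^s)/\beta(2,x^s)$ is constant in $s$. This contradicts Lem. 15 for the feature $w$.

*Step 3: conclusion.* Every row of $T(x)$ has at most one nonzero entry. Since $T(x)$ is invertible and its columns sum to one, it is a permutation matrix. As $T$ is continuous on a connected set, it is constant. ∎

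**Part (i).** If $k\geq1$ is stable, Lem. 14 gives $(\alpha_{k-1}-\alpha'_{k-1})^\top\pi_k=0$. Varying $x_k$ and using Lem. 15 gives $\alpha_{k-1}=\alpha'_{k-1}$, so the targets agree on $\{0,\dots,k\}$.

Since $I\ne\varnothing$, there is therefore a largest $n\ge0$ such that the targets agree on $\{0,\dots,n\}$. It is at least as large as every stable index, and it is a cut by Lem. 17.

Now take any layer with three pairwise non-nested scopes, and let $k$ and $T$ be as in Lem. 18. Integrating $\alpha'_{k-1}=T\alpha_{k-1}$ over $x_{k-1},\dots,x_1$ gives $\pi_0=\pi_0'=T\pi_0$. The entries of $\pi_0$ are distinct functions, so $T=\mathrm{Id}$, and hence $n\ge k$.

Thus $n$ is a cut that is at least as large as some index of every anchored layer. It follows that $n\ge r^*$.

**Part (ii).** *Step 1: modifying one layer.* Let $\{a+1,\dots,b\}$ be a layer after $r^*$. All its indices are shifted, and it has no three pairwise non-nested scopes. By Dilworth (1950), a finite partial order with no three pairwise incomparable elements splits into two chains, one possibly empty. Split the layer in this way under inclusion of scopes, and let $\Phi$ and $\Psi$ be the products of the mechanisms in the two chains.

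Suppose that $\pi'_0,\dots,\pi'_a$ are uniformly close to $\pi_0,\dots,\pi_a$, and that $\mathbf 1^\top\alpha'_a=\mathbf 1^\top\alpha_a=:q$. For $\lambda$ close to one, set
$$W=\lambda\,\mathrm{Id}+\frac{\mathbf 1(\alpha_a-\lambda\alpha'_a)^\top}{q},\qquad V=\mathrm{diag}(\alpha_a')^{-1}(W^\top)^{-1}\mathrm{diag}(\alpha_a).$$
Both matrices are continuous functions of $x_{B_a}$ and are close to the identity. We have $W\mathbf 1=\mathbf 1$ and $W^\top\alpha'_a=\alpha_a$, and hence $V\mathbf 1=\mathbf 1$.

We claim that $W\Phi$ is again a product of mechanisms on the first chain. This is the calculation behind the equivalence of mixed and behavioral strategies under perfect recall (Kuhn, 1953). Let $l_1<l_2<\cdots$ be the chain, and let $\Phi_n$ be the product of its first $n$ mechanisms, with $\Phi_0=\mathbf 1$. Define
$$\pi'_{l_n}=\frac{W\Phi_n}{W\Phi_{n-1}}. \tag{7}$$
This function is close to $\pi_{l_n}$, and so is positive. It depends only on $y$ and $x_{S_{l_n}}$, because $S_{l_n}$ contains $B_a$ and the earlier scopes in the chain. It integrates to one, because $W$ and $\Phi_{n-1}$ do not depend on $x_{l_n}$. The product of the functions (7) is $W\Phi$.

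Treat the second chain in the same way, using $V$. Then
$$\mathbf 1^\top\alpha'_b=(W\Phi)^\top\mathrm{diag}(\alpha'_a)\,V\Psi=\Phi^\top\mathrm{diag}(\alpha_a)\,\Psi=\mathbf 1^\top\alpha_b.$$

*Step 2: changing a given mechanism.* Let $k>r^*$, and keep all layers before that of $k$ unchanged. Apply Step 1 to the layer of $k$, with $k$ in the first chain and $\lambda<1$. Then apply it to each later layer with $\lambda=1$. If the first $\lambda$ is close enough to one, all the closeness requirements hold, and we obtain a compatible target.

In the layer of $k$, all entries of $W$ are positive. By (7), $\pi_k'(x)=M(x)\pi_k(x)$ for a row-stochastic matrix $M(x)$ with positive entries. Such a matrix fixes only constant vectors. Hence $\pi'_k\ne\pi_k$ whenever $\pi_k$ depends on $y$.

*Step 3: no target is identified.* Let $r^*<m$, and let $\{a+1,\dots,m\}$ be the last layer. If one of its mechanisms depends on $y$, Step 2 applies. Otherwise, add $\varepsilon\psi(x_m)c_y/\alpha_a(y,x)$ to $\pi_m$, with $\psi$ and $c$ as in A.2. Since $B_a\subseteq P_m$, this gives a different mechanism for small $\varepsilon>0$. It leaves $\sum_y\alpha_m$ unchanged. ∎

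### A.5 Proof of Prop. 10

(i) Let $N$ be the set of features that remain after removing $r^*+1,\dots,m$ and their descendants in $\mathcal G$. Every feature in $B_{r^*}$ is a parent of each of $r^*+1,\dots,m$, so $B_{r^*}\subseteq N$.

The set $N\cup\{Y\}$ is ancestral. The density of $(Y,X_N)$ is therefore $\alpha_{r^*}$ times known factors that do not involve $y$. By Thm. 9 (i), this density is the same in all compatible targets. The conditional distribution of $Y$ given $X_N$ is $f^*$, which depends only on $X_{B_{r^*}}$. Both claims follow.

(ii) Let $q_k=\mathbf 1^\top\alpha_k$. For $k>r^*$, the assumption gives $B_k=S_k$, so $\pi_k^\circ=q_k/q_{k-1}$ is a mechanism. Set $\pi_k^\circ=\pi_k$ for $k\le r^*$. The quotients telescope, so $\pi^\circ$ is compatible with $\pi$, and its posterior is $f^*$.

We conclude as Kühne et al. (2026) do for the stable blanket. For every measurable $f$, properness and part (i) give
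$$\sup_{\pi'}R_{\pi'}(f)\ \ge\ R_{\pi^\circ}(f)\ \ge\ R_{\pi^\circ}(f^*)\ =\ \sup_{\pi'}R_{\pi'}(f^*).\qquad∎$$

### A.6 Proof of Prop. 13

Map each pair in $\mathcal K$ to the distribution functions of $(X,Y)$ in the source and of $X$ in the target. This map is continuous in the supremum norm, as is the map to $\eta$.

If there is no absorbing child, Thm. 5 (i) shows that the two distribution functions determine $\eta$. By compactness, for every $\varepsilon>0$ there is a $\delta>0$ such that pairs whose distribution functions are within $\delta$ have posteriors within $\varepsilon$.

From a countable dense subset of $\mathcal K$, choose a pair whose distance to the empirical distribution functions is within $1/n$ of the infimum, and output its posterior. Empirical distribution functions converge in probability in the supremum norm, uniformly over all distributions. This proves the first claim.

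If there is an absorbing child, the two targets of Thm. 5 (ii) produce identically distributed data and have different posteriors. No estimator converges to both. ∎
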